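# Sharp Rates and Selection of Minimizers for Unbalanced OT with Gromov–Wasserstein Marginal Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beier, Piening, Beinert and Steidl embed two datasets into a common metric space by solving an unbalanced optimal transport problem whose marginals carry Gromov–Wasserstein penalties of weight $\lambda$. They show that, as $\lambda\to\infty$, its minimizers accumulate at optimal plans of the embedded Wasserstein distance. We determine the speed of this convergence and a variational principle that the limits satisfy. For infinitesimally rigid data in a Riemannian manifold, the squared values differ by $\kappa/\lambda+o(1/\lambda)$. The constant $\kappa$ is the maximum of an explicit functional on the optimal plans, and only its maximizers can occur as limits. This covers all fully supported measures on closed manifolds and all nondegenerate measures in Euclidean, spherical and hyperbolic spaces. For arbitrary Euclidean data, we obtain an analogous expansion at order $\lambda^{-1/3}$. On the ball and the sphere in $\mathbb R^m$, the worst-case error has exact order $\min\{1,(m/\lambda)^{1/3}\}$. No rate is valid for all compact spaces.

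## 1. Introduction

Datasets from different domains can be compared by placing both in one reference space $Z$ and measuring their optimal transport (OT) distance there. Minimizing over isometric placements gives the embedded Wasserstein distance $\mathrm{EW}$. Since isometries are hard to search for, Beier et al. (2025) allow arbitrary placements and penalize their Gromov–Wasserstein (GW) distortion with a weight $\lambda$. Their main theorem says that the resulting model $\mathrm{EW}_\lambda$ tends to $\mathrm{EW}$ as $\lambda\to\infty$.

That theorem rests on compactness. It gives no error bound at finite $\lambda$, and it does not distinguish between the optimal alignments. This paper addresses both points. The answers depend on how strongly the embedded data resist deformation when the transport cost pulls them towards each other.

### 1.1. Previous Work

**Joint embeddings and marginal penalties.** The distance $\mathrm{EW}$ extends the Wasserstein Procrustes problem (Grave et al., 2019), and $\mathrm{EW}_\lambda$ is related to joint multidimensional scaling (Chen et al., 2023). We know of no rate for $\mathrm{EW}_\lambda\to\mathrm{EW}$. Rates are available for other penalties, e.g., $O(1/\lambda)$ for a Wasserstein penalty in entropic martingale transport (Chen et al., 2026). The GW penalty is nonconvex and vanishes on all isometric copies of the data. Selecting minimizers by the next term of an expansion is a standard idea from $\Gamma$-convergence (Anzellotti & Baldo, 1993).

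**Rigidity estimates.** Hölder comparisons between distortion and Euclidean alignment appear in (Mémoli, 2008) and, with the sharp exponent $1/2$ for finite point clouds, in (Sverdlov et al., 2025). See also (Arias-Castro et al., 2020). Our Lemma A.3 is a probabilistic form of known matrix inequalities (Tu et al., 2016; Ge et al., 2017).

Our strategy of a rigidity estimate followed by linearization comes from elasticity (Friesecke et al., 2002; Dal Maso et al., 2002), as does the von Kármán scaling in Section 5 (Friesecke et al., 2006). Nonlocal rigidity estimates for maps on Euclidean domains were proved by Scott (2026), who also linearizes the energy, and by Harutyunyan & Mikayelyan (2026). Conti et al. (2024) treat Sobolev self-maps of compact manifolds. Here we need an estimate for couplings of arbitrary measures on manifolds. Moreover, the force in our problem comes from a transport plan that is itself unknown.

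### 1.2. Contribution

1. For rigid data in a Riemannian manifold, we prove $\mathrm{EW}_\lambda^2=\mathrm{EW}^2-\kappa/\lambda+o(1/\lambda)$, identify $\kappa$, and derive a selection principle for the limit plans (Theorem 4.4). We assume no densities, no uniqueness and nothing about the cut locus.
2. For possibly degenerate data in balls and spheres, we find the worst-case error up to absolute constants, jointly in $\lambda$ and the dimension (Theorem 5.1).
3. For arbitrary Euclidean data, we identify the coefficient of $\lambda^{-1/3}$, again with a selection principle (Theorem 5.2).
4. We show that geometric assumptions are necessary, since the convergence can be arbitrarily slow already on $[0,1]$. On finite spaces, the penalization is exact for large $\lambda$ (Proposition 3.1).
5. We give an example in which some optimal plans of $\mathrm{EW}$ are never limits of minimizers.

Appendix A contains the proofs.

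## 2. OT-Based Distances

Let $(Z,d)$ be a compact metric space. Let $\mathbb X_i=(X_i,d_{X_i},\xi_i)$, $i=1,2$, be compact metric spaces with probability measures (mm-spaces). We always assume that $X_i=\operatorname{supp}\xi_i$ and that there are isometric embeddings $X_i\hookrightarrow Z$. With the Wasserstein-2 distance $\mathrm W$, set
$$
\mathrm{EW}:=\min_{I_i\colon X_i\hookrightarrow Z}\mathrm W(I_{1,\sharp}\xi_1,I_{2,\sharp}\xi_2).\tag{1}
$$
Let $\mathcal O\subset\mathcal P(Z\times Z)$ consist of all optimal transport plans between $I_{1,\sharp}\xi_1$ and $I_{2,\sharp}\xi_2$, for all minimizing pairs $(I_1,I_2)$.

We describe plans by random variables. The $L^2$ norm of a random variable is $\|\cdot\|$, and a prime denotes an independent copy. A *4-plan* is a random element $(x_1,z_1,z_2,x_2)$ of $X_1\times Z\times Z\times X_2$ with $x_i\sim\xi_i$. Its transport cost and distortions are
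$$
\ell:=\|d(z_1,z_2)\|,\qquad g_i:=\|d_{X_i}(x_i,x_i')-d(z_i,z_i')\|.
$$
Minimizing $g_i$ for a fixed law of $z_i$ gives the GW distance of Mémoli (2011). The penalized problem and its error are
$$
\mathrm{EW}_\lambda^2:=\min_{\text{4-plans}}\ \ell^2+\lambda(g_1^2+g_2^2),\qquad \Delta(\lambda):=\mathrm{EW}^2-\mathrm{EW}_\lambda^2\ge0.\tag{2}
$$
A *minimizer of* $\mathrm{EW}_\lambda$ is the law of $(z_1,z_2)$ under an optimal 4-plan. A *limit plan* is a weak limit of minimizers along a sequence $\lambda_n\to\infty$. The result that we improve is the following.

**Proposition 2.1** (Beier et al., 2025, Props. 3.2–3.4 and 3.7). *The minima in (1) and (2) are attained, $\Delta(\lambda)\to0$ as $\lambda\to\infty$, and every limit plan belongs to $\mathcal O$.*

## 3. GW Penalization on General Metric Spaces

We first establish which rates are possible.

**Proposition 3.1.**

(i) *If $Z$ is geodesic, then $\Delta(\lambda)\ge\mathrm{EW}^2/(2\lambda+1)$ for all $\lambda>0$.*

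(ii) *If $Z$ is finite, then for all large $\lambda$ we have $\Delta(\lambda)=0$, and $\mathcal O$ is the set of minimizers of $\mathrm{EW}_\lambda$.*

(iii) *Let $\phi(\lambda)\to0$ as $\lambda\to\infty$. There are fully supported measures $\xi_1,\xi_2$ on $Z=[0,1]$ with $\Delta(\lambda)\ge\phi(\lambda)$ for all large $\lambda$.*

Thus $1/\lambda$ is the fastest possible rate on a geodesic space, and Proposition 2.1 admits no rate without further assumptions.

## 4. GW Penalization on Riemannian Manifolds

Let $M$ be a smooth, complete, connected Riemannian manifold without boundary, with distance $d$. Let $Z\subset M$ be compact. To exclude the boundary effect behind Proposition 3.1(iii), we assume that $Z$ is large enough:

**(L)** Problem (1) with $M$ in place of $Z$ has a minimizing pair. For every such pair, some isometry of $M$ moves both images into the interior of $Z$.

Then (1) has the same value in $Z$ and in $M$. Condition (L) holds if $Z=M$ is compact. It also holds if $M$ is homogeneous and $Z$ contains a ball of radius greater than $2D$, where $D=\operatorname{diam}X_1+\operatorname{diam}X_2$. Indeed, intersecting copies of the data satisfy $\mathrm W\le D$, and any two copies with $\mathrm W\le D$ have a union of diameter at most $2D$.

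For $a\in T_pM$, $b\in T_qM$ and $t>0$, put
$$
D_t(a,b):=\frac{d(\exp ta,\exp tb)-d(p,q)}{t},\qquad \dot d(a,b):=\lim_{t\downarrow0}D_t(a,b).
$$
The limit always exists (see Appendix A), and it equals $|a-b|$ if $p=q$. We call $(p,q)$ *regular* if $p\ne q$ and $q$ is not in the cut locus of $p$. Regular pairs form a symmetric open set on which $d$ is smooth. On this set,
$$
\dot d(a,b)=\langle e(p,q),a\rangle+\langle e(q,p),b\rangle,\qquad e(p,q):=-\frac{\log_pq}{d(p,q)}.
$$
The next definition adapts the infinitesimal rigidity of bar frameworks (Asimow & Roth, 1979).

**Definition 4.1.** A *flex* of a compact set $S\subset M$ is a continuous vector field $f$ on $S$ with $\dot d(f(p),f(q))=0$ for all regular pairs in $S$. The set $S$ is *rigid* if

- **(R1)** for every $p\in S$, the vectors $e(p,q)$ with $q\in S$ and $(p,q)$ regular span $T_pM$, and
- **(R2)** every flex of $S$ is the restriction of a Killing field of $M$.

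An mm-space is *rigid* if all isometric copies of its support in $M$ are rigid.

**Proposition 4.2.** *An mm-space with support $X\subset M$ is rigid in each of the following cases.*

(i) *$M$ is compact and $X=M$.*

(ii) *$M$ is a Euclidean space, a round sphere or a hyperbolic space, and $X$ lies in no hyperplane, great hypersphere or hyperbolic hyperplane, respectively.*

(iii) *$M$ is real-analytic and simply connected, and $X$ has an interior point.*

Case (i) is the class of data on which Beier et al. (2025, Prop. 3.1) show that $\mathrm{EW}$ is a metric, specialized to closed manifolds. Rigidity yields a linear estimate.

**Proposition 4.3.** *If $\mathbb X_i$ is rigid, there is a constant $C_i$, depending only on $\mathbb X_i$, $Z$ and $M$, such that every 4-plan admits an embedding $J_i\colon X_i\hookrightarrow M$ with $\|d(J_ix_i,z_i)\|\le C_ig_i$.*

For $\pi\in\mathcal O$, define
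$$
K(\pi):=\sup_{u_1,u_2}\Big\{-2\,\mathbb E\big[d(p_1,p_2)\,\dot d(u_1,u_2)\big]-\sum_{i=1}^2\mathbb E\big[\dot d(u_i,u_i')^2\big]\Big\}.\tag{3}
$$
The supremum runs over square-integrable random tangent vectors $u_i\in T_{p_i}M$ whose base points satisfy $(p_1,p_2)\sim\pi$. The first term is the transport cost saved by an infinitesimal deformation, and the second is its distortion. The vector $u_i$ need not be a function of $p_i$, so mass may split.

**Theorem 4.4.** *Assume (L), let $\mathbb X_1,\mathbb X_2$ be rigid, and put $C^2=C_1^2+C_2^2$.*

(i) *For every $\lambda>0$, we have $\Delta(\lambda)\le C^2\mathrm{EW}^2/\lambda$. Every optimal 4-plan admits embeddings $J_i\colon X_i\hookrightarrow M$ with*
$$
\|d(J_1x_1,z_1)\|+\|d(J_2x_2,z_2)\|\le 2C^2\,\mathrm{EW}/\lambda.
$$

(ii) *The functional $K$ attains a maximum $\kappa$ on $\mathcal O$, with $\frac12\mathrm{EW}^2\le\kappa\le C^2\mathrm{EW}^2$, and*
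$$
\mathrm{EW}_\lambda^2=\mathrm{EW}^2-\frac\kappa\lambda+o\Big(\frac1\lambda\Big)\qquad\text{as }\lambda\to\infty.
$$

(iii) *Every limit plan maximizes $K$ on $\mathcal O$.*

Away from the cut locus, $K$ has a more explicit form. Let $\mu_1,\mu_2$ be the marginals of $\pi$. For $f\in L^2(\mu_i;TM)$, set
$$
Q_i(f):=\iint_{\text{regular}}\dot d(f(p),f(q))^2\,\mathrm d\mu_i(p)\,\mathrm d\mu_i(q),
$$
$$
A_i(p):=\mu_i(\{p\})\,\mathrm{Id}+\int_{(p,q)\text{ regular}}e(p,q)\otimes e(p,q)\,\mathrm d\mu_i(q).
$$

**Proposition 4.5.** *In the setting of Theorem 4.4, suppose that $\pi\in\mathcal O$, $\mu_1\otimes\mu_1$ and $\mu_2\otimes\mu_2$ give no mass to pairs of cut points. Let $v_1=\log_{p_1}p_2$, $v_2=\log_{p_2}p_1$ and $b_i=\mathbb E[v_i\mid p_i]$. Then $K(\pi)=K_1+K_2$, where*
$$
K_i=\sup_f\big\{2\,\mathbb E\langle b_i,f(p_i)\rangle-Q_i(f)\big\}+\tfrac12\,\mathbb E\big\langle v_i-b_i,\,A_i(p_i)^{-1}(v_i-b_i)\big\rangle.
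$$

The first term is the elastic response to the mean force $b_i$. The second is the gain from splitting mass, and it vanishes if $v_i$ is a function of $p_i$.

## 5. Degenerate Data in Euclidean Spaces and Spheres

Data in a hyperplane violate (R1). Bending them by an amount $t$ may cause a distortion of only order $t^2$, which slows the convergence.

**Theorem 5.1.** *Let $Z$ be the closed unit ball of $\mathbb R^m$, $m\ge2$, or the unit sphere of $\mathbb R^m$, $m\ge3$, with its geodesic distance. Consider data $\xi_1,\xi_2\in\mathcal P(Z)$, with mean zero in the case of the ball.*

(i) *For all such data and all $\lambda>0$,*
$$
\Delta(\lambda)\le 6\,\mathrm{EW}^{4/3}(m/\lambda)^{1/3}.
$$
*If $\int xx^{\mathsf T}\mathrm d\xi_i\succeq s_i\,\mathrm{Id}$ with $s_i>0$, then also $\Delta(\lambda)\le 8(s_1^{-1}+s_2^{-1})\,\mathrm{EW}^2/\lambda$.*

(ii) *There is an absolute constant $c>0$ such that, on each of these spaces, one fixed pair of data satisfies*
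$$
\Delta(\lambda)\ge c\min\{1,(m/\lambda)^{1/3}\}\qquad\text{for all }\lambda>0.
$$

Since $\Delta\le\mathrm{EW}^2\le10$, the worst-case error has exact order $\min\{1,(m/\lambda)^{1/3}\}$. Hence a weight of order $m/\varepsilon^3$ is necessary and sufficient to guarantee a small error $\varepsilon$ for all data.

In $M=\mathbb R^m$, we can identify the coefficient of $\lambda^{-1/3}$. For $\pi\in\mathcal O$, let $V_i$ be the linear space parallel to the affine hull of the support of its $i$-th marginal. Define
$$
B(\pi):=\sup\big\{2\,\mathbb E\langle p_2-p_1,w_1-w_2\rangle-\mathbb E\sigma_1^2-\mathbb E\sigma_2^2\big\}.\tag{4}
$$
The supremum runs over square-integrable random vectors $u_i\in V_i$ and $w_i\in V_i^\perp$, defined jointly with $(p_1,p_2)\sim\pi$, and
$$
\sigma_i:=\begin{cases}
\dfrac{\langle p_i-p_i',u_i-u_i'\rangle+\frac12|w_i-w_i'|^2}{|p_i-p_i'|}&\text{if }p_i\ne p_i',\\[2mm]
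|u_i-u_i'|&\text{if }p_i=p_i',\ w_i=w_i',\\
\infty&\text{otherwise.}
\end{cases}
$$

**Theorem 5.2.** *Let $M=\mathbb R^m$ and assume (L). For arbitrary data, $B$ attains a finite maximum $\kappa_0\ge0$ on $\mathcal O$, every limit plan maximizes $B$, and*
$$
\mathrm{EW}_\lambda^2=\mathrm{EW}^2-\kappa_0\lambda^{-1/3}+o(\lambda^{-1/3}).
$$
*Moreover, $\kappa_0>0$ if some $\pi\in\mathcal O$ satisfies one of the following conditions:*

(a) *$\mathbb E[p_2-p_1\mid p_1]\notin V_1$ with positive probability;*

(b) *$\dim V_1<\dim V_2$ and $\mathbb E|p_1-p_1'|^{-2}<\infty$.*

## 6. Examples

### 6.1. Circular Data

Beier et al. (2025, App. B) observe numerically that $\mathrm{EW}_\lambda$ underestimates $\mathrm{EW}$ on the circle, with a small error for $\lambda=20$. For all fully supported measures on the circle with its geodesic distance, Theorem 4.4 gives
$$
\mathrm{EW}_\lambda^2=\big(1-\lambda^{-1}+o(\lambda^{-1})\big)\,\mathrm{EW}^2.
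$$
To see this, identify tangent vectors with real numbers. Then $\dot d(a,b)^2=(a-b)^2$ for all base points, so the distortion terms in (3) equal $2\operatorname{Var}u_i$. The quantity $-d\cdot\dot d(u_1,u_2)$ equals $d\cdot|u_1-u_2|$ at antipodal pairs and $v(u_1-u_2)$ elsewhere, where $v$ is the signed displacement.

Since $K(\pi)<\infty$, testing with $u_2=0$ and constant $u_1$ of either sign shows that antipodal pairs carry no mass and that $\mathbb Ev=0$. Hence $K(\pi)=2\sup_u\{2\,\mathbb E[vu]-2\operatorname{Var}u\}=\mathrm{EW}^2$ for every $\pi\in\mathcal O$.

### 6.2. Optimal Alignments That Are Never Limits

Let $M=\mathbb R^2$, let $Z$ satisfy (L), and let $\xi_1$ be uniform on the square $\{\pm e_1,\pm e_2\}$. For $R>0$, let $\xi_2$ be the law of $Ry$, where
$$
y=\rho\,(\cos\theta,\sin\theta),\qquad \rho=1\pm\tfrac12\cos2\theta,
$$
with $\theta$ uniform and an independent fair sign.

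Optimal embeddings have equal means. Up to a rigid motion, we may therefore fix $\xi_2$ and rotate the square by an angle $\alpha$. Sending $y$ to its nearest vertex $x$ is a coupling, so it gives the unique optimal transport plan $\pi_\alpha$. The angle $\varphi$ from $x$ to $y$ is uniform on $[-\pi/4,\pi/4]$, and $\mathbb E[y\mid x]=\beta x$ with $\beta=\mathbb E\cos\varphi$. The cost is independent of $\alpha$, so *every* $\pi_\alpha$ is optimal for $\mathrm{EW}$.

We apply Proposition 4.5. Since $b_1=(R\beta-1)x$, the first term of $K_1$ is independent of $\alpha$. Moreover, $A_1(x)=\frac14(2\,\mathrm{Id}+xx^{\mathsf T})$ and $\mathbb E[\rho^2\mid\theta]=\frac98+\frac18\cos4\theta$. The second term of $K_1$ is thus
$$
\frac{R^2}{2}\Big(\frac43\big(\mathbb E\rho^2-\beta^2\big)+\frac23\,\mathbb E[\rho^2\sin^2\varphi]\Big)=\text{const}-\frac{R^2}{72\pi}\cos4\alpha.
$$
The second term of $K_2$ vanishes. In the first, substitute $f=h-\frac R2y$ and use
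$$
Q_2\big(h-\tfrac R2y\big)=Q_2(h)-2R\,\mathbb E\langle y,h\rangle+\tfrac{R^2}{2}\mathbb E\rho^2.
$$
This gives $K_2=\frac{R^2}{2}\mathbb E\rho^2-R\beta+k(\alpha)$ with $k(\alpha)=\sup_h\{2\,\mathbb E\langle x,h\rangle-Q_2(h)\}\ge0$. The function $k$ does not depend on $R$, and it is bounded by Theorem 4.4 for $R=1$. Altogether,
$$
K(\pi_\alpha)=\text{const}(R)-\frac{R^2}{72\pi}\cos4\alpha+k(\alpha).
$$
For large $R$, only angles within $O(1/R)$ of $\pi/4$ modulo $\pi/2$ can occur in limit plans. Proposition 2.1 allows all angles.

## 7. Conclusion

The error of GW marginal penalization has order $1/\lambda$ for rigid data and can have order $\lambda^{-1/3}$ for flat data. In both regimes, the leading coefficient solves a variational problem that also restricts the limit plans. For degenerate Euclidean data with $\kappa_0=0$, we obtain $o(\lambda^{-1/3})$ but not the exact order. Rates for data that admit no isometric embedding into $Z$ also remain open.

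## References

- Anzellotti, G. and Baldo, S. Asymptotic development by Γ-convergence. *Appl. Math. Optim.* 27, 1993.
- Arias-Castro, E., Javanmard, A., and Pelletier, B. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *JMLR* 21, 2020.
- Asimow, L. and Roth, B. The rigidity of graphs, II. *J. Math. Anal. Appl.* 68, 1979.
- Beier, F., Piening, M., Beinert, R., and Steidl, G. Joint metric space embedding by unbalanced OT with Gromov–Wasserstein marginal penalization. arXiv:2502.07510, 2025.
- Chen, D., Fan, B., Oliver, C., and Borgwardt, K. Unsupervised manifold alignment with joint multidimensional scaling. *ICLR*, 2023.
- Chen, H., Xu, R., and Zhang, X. Entropic martingale optimal transport with Wasserstein relaxed marginal constraints. arXiv:2611.08743, 2026.
- Conti, S., Dolzmann, G., and Müller, S. Optimal rigidity estimates for maps of a compact Riemannian manifold to itself. arXiv:2402.06448, 2024.
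- Dal Maso, G., Negri, M., and Percivale, D. Linearized elasticity as Γ-limit of finite elasticity. *Set-Valued Anal.* 10, 2002.
- Fathi, A. and Figalli, A. Optimal transportation on non-compact manifolds. *Israel J. Math.* 175, 2010.
- Friesecke, G., James, R. D., and Müller, S. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55, 2002.
- Friesecke, G., James, R. D., and Müller, S. A hierarchy of plate models derived from nonlinear elasticity by Gamma-convergence. *Arch. Ration. Mech. Anal.* 180, 2006.
- Ge, R., Jin, C., and Zheng, Y. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017.
- Grave, E., Joulin, A., and Berthet, Q. Unsupervised alignment of embeddings with Wasserstein Procrustes. *AISTATS*, 2019.
- Harutyunyan, D. and Mikayelyan, H. Nonlocal rigidity estimates in uniform domains. arXiv:2611.08888, 2026.
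- Kobayashi, S. and Nomizu, K. *Foundations of Differential Geometry*, Vol. I. Interscience, 1963.
- Mémoli, F. Gromov–Hausdorff distances in Euclidean spaces. *CVPR Workshops*, 2008.
- Mémoli, F. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11, 2011.
- Nomizu, K. On local and global existence of Killing vector fields. *Ann. of Math.* 72, 1960.
- Scott, J. M. Nonlocal geometric rigidity inequalities and the justification of linearized peridynamics. arXiv:2610.28268, 2026.
- Sverdlov, Y., Rosen, E., and Dym, N. Toward bilipshiz geometric models. arXiv:2511.11735, 2025.
- Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., and Recht, B. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.

## A. Proofs

Minimizing geodesics are always chosen measurably, and subsequences are not relabeled.

We start with an estimate that is used throughout. Take an optimal 4-plan and isometric embeddings $J_i$ into a space containing $Z$ such that $\|d(J_1x_1,J_2x_2)\|\ge\mathrm{EW}$. Under (L), all embeddings into $M$ qualify. With $r_i:=\|d(J_ix_i,z_i)\|$, we have $\ell\ge\mathrm{EW}-r_1-r_2$. Since $\ell^2\ge2\,\mathrm{EW}\,\ell-\mathrm{EW}^2$, it follows that
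$$
0\le\Delta(\lambda)\le2\,\mathrm{EW}\,(r_1+r_2)-\lambda(g_1^2+g_2^2).\tag{5}
$$

### Proof of Proposition 3.1

(i) Let $(I_1x_1,I_2x_2)$ realize $\mathrm{EW}$. Move each of the two points towards the other along a common geodesic by a fraction $\tau/2$ of its length. Then $\ell=(1-\tau)\mathrm{EW}$ and $g_i\le\tau\,\mathrm{EW}$. The choice $\tau=1/(2\lambda+1)$ gives $\mathrm{EW}_\lambda^2\le\frac{2\lambda}{2\lambda+1}\mathrm{EW}^2$.

(ii) We may assume $|Z|\ge2$. Let $\eta$ be the smallest positive difference of two values of $d$, and let $a=\min_{i,x}\xi_i(\{x\})/|Z|$. Given a 4-plan, let $J_ix$ be a most likely value of $z_i$ given $x_i=x$. Then $\mathbb P(x_i=x,\,z_i=J_ix)\ge a$ for all $x$.

If $J_i$ is isometric, the event $\{z_i\ne J_ix_i,\ x_i'=x_i,\ z_i'=J_ix_i\}$ shows that $g_i^2\ge a\eta^2\,\mathbb P(z_i\ne J_ix_i)$. Otherwise $g_i^2\ge a^2\eta^2$, and we replace $J_i$ by any isometric embedding. In both cases, $\mathbb P(z_i\ne J_ix_i)\le g_i^2/(a\eta)^2$. Therefore
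$$
\mathrm{EW}^2\le\|d(J_1x_1,J_2x_2)\|^2\le\ell^2+\lambda_0(g_1^2+g_2^2),\qquad\lambda_0:=\Big(\frac{\operatorname{diam}Z}{a\eta}\Big)^2.
$$
For $\lambda>\lambda_0$, a 4-plan is thus optimal exactly when $g_1=g_2=0$ and $\ell=\mathrm{EW}$. In that case $z_i=J_ix_i$ almost surely.

(iii) By enlarging $\phi$, assume that it is continuous and strictly decreasing on some interval $[\lambda_0,\infty)$, with $\lambda_0\ge8$ and $\phi(\lambda_0)\le1/80$. Let $\xi_2$ be uniform. Prescribe
$$
\xi_1\big((1-4\phi(\lambda),1]\big)=1/\lambda\qquad\text{for }\lambda\ge\lambda_0,
$$
and spread the remaining mass over all of $[0,1-4\phi(\lambda_0)]$ so that $\xi_1$ has mean at most $1/4$. The only embeddings are the identity and the reflection, so $\mathrm{EW}=\mathrm W(\xi_1,\xi_2)$.

Couple $x_1,x_2$ optimally, and set $t=4\phi(\lambda)$, $z_1=\min\{x_1+t,1\}$ and $z_2=x_2$. Then $g_2=0$ and
$$
\ell^2\le\|x_1+t-x_2\|^2\le\mathrm{EW}^2-\tfrac t2+t^2,\qquad g_1^2\le4\|(x_1+t-1)^+\|^2\le\frac{4t^2}{\lambda}.
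$$
Hence $\Delta(\lambda)\ge t/2-5t^2\ge\phi(\lambda)$. $\square$

### Proof of Proposition 4.2

(i) and (iii). Let $S$ be a copy of $X$. In case (i), $S=M$, because an isometric self-map of a compact metric space is onto, and we put $U=M$. In case (iii), invariance of domain gives a nonempty connected open set $U\subset S$.

For $p\in M$, the points $q\in U$ with $(p,q)$ regular form a nonempty open set. Their logarithms fill an open subset of $T_pM$, so the vectors $e(p,q)$ span $T_pM$. This proves (R1).

Let $f$ be a flex. Given $p_0\in U$, choose $q_j\in U$ such that the $e(p_0,q_j)$ form a basis. Near $p_0$, the field $f$ solves the invertible linear system
$$
\langle e(p,q_j),f(p)\rangle=-\langle e(q_j,p),f(q_j)\rangle,
$$
whose coefficients are smooth in $p$. Thus $f$ is smooth on $U$. The flex condition makes $\langle f(\gamma),\dot\gamma\rangle$ constant along short geodesics $\gamma$ in $U$, which is the Killing equation.

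This settles (i). In case (iii), Killing fields on connected open subsets extend to $M$ (Nomizu, 1960). The difference of $f$ and its extension is a flex that vanishes on $U$. By the spanning property above, it vanishes on $S$.

(ii) All copies of $X$ are congruent, so we consider $S=X$. In the Euclidean case, translate $S$ and subtract a constant field so that $0\in S$ and $f(0)=0$. In the other cases, use the standard quadric model with its Euclidean or Lorentzian form. In every case, $S$ spans the ambient vector space.

Condition (R1) holds because the differences $q-p$, respectively the projections of the points $q\in S$ onto $p^\perp$, span $T_pM$. Nonregular pairs contribute only zero vectors. The flex condition gives
$$
\langle f(p),q\rangle+\langle p,f(q)\rangle=0\qquad\text{for all }p,q\in S,
$$
where on a quadric the case $q=\pm p$ follows from tangency. Choose a basis $(q_j)$ in $S$ and define a linear map by $Aq_j=f(q_j)$. Then $A$ is skew, and $\langle f(p)-Ap,q_j\rangle=0$ for all $p\in S$ and all $j$. So $f(p)=Ap$ is the restriction of a Killing field. $\square$

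### Proof of Proposition 4.3

We use two standard facts. First, the isometry group of $M$ is a Lie group acting smoothly and properly, and Killing fields are complete (Kobayashi & Nomizu, 1963).

Second, $d^2$ is locally semiconcave on $M\times M$ (Fathi & Figalli, 2010, App. B). Thus, for $(a,b)$ in a compact subset of $TM\times TM$, there is $\Lambda\ge0$ such that
$$
s\mapsto d^2(\exp sa,\exp sb)-\Lambda s^2\quad\text{is concave on }[0,1].\tag{6}
$$
This gives the existence of $\dot d$ for $p\ne q$. For $p=q$, it follows in normal coordinates. We have $|D_t(a,b)|\le|a|+|b|$. The functions $D_t$, $t\le1$, are equi-Lipschitz on bounded subsets of each $T_pM\times T_qM$, so $D_t\to\dot d$ uniformly on such subsets.

The function $\dot d$ is discontinuous in the base points on the diagonal and the cut locus. The next lemma shows that this is harmless when the law of the base points is fixed.

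**Lemma A.1.** *Let $S\subset M$ be compact and $\mu\in\mathcal P(S)$. Let $f_t\ge0$ be continuous functions on $TM|_S\times TM|_S$ that converge pointwise to $f\in[0,\infty]$ as $t\downarrow0$. Suppose that on each $T_pM\times T_qM$ the convergence is uniform on bounded sets or increasing. If $t_n\to0$ and random vectors $u_n$ with base points of law $\mu$ converge in law to $u$, then*
$$
\mathbb Ef(u,u')\le\liminf_n\mathbb Ef_{t_n}(u_n,u_n').
$$

*Proof.* Fix $R>0$, and put $\chi(a,b)=\min\{1,(R-|a|-|b|)^+\}$. Let $\omega_s(p,q)$ be the supremum of $(\min\{f_s,R\}-f_t)^+$ over $0<t\le s$ and over vectors of length at most $R$ at $p$ and $q$. Then $\omega_s$ is lower semicontinuous, is bounded by $R$, and tends to zero pointwise as $s\downarrow0$. For $t_n\le s$,
$$
\mathbb Ef_{t_n}(u_n,u_n')\ge\mathbb E\big[(\chi\min\{f_s,R\})(u_n,u_n')\big]-\iint\omega_s\,\mathrm d\mu\,\mathrm d\mu.
$$
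Let $n\to\infty$, then $s\downarrow0$, and finally $R\to\infty$, using weak, dominated and monotone convergence in turn. $\square$

**Lemma A.2.** *Let $(X,d_X,\xi)$ be rigid. Let $(x_n,z_n)$ be random elements of $X\times Z$ with $x_n\sim\xi$ and distortions $g_n\to0$. Along a subsequence, there are $I\colon X\hookrightarrow Z$ and isometries $h_n\to\mathrm{Id}$ of $M$ such that $\|d(h_nIx_n,z_n)\|=O(g_n)$.*

*Proof.* **1. The limit embedding.** Along a subsequence, the laws of $(x_n,z_n)$ converge to a plan of zero distortion. By continuity, its support is the graph of an isometric embedding $I$. Put $S=I(X)$, $\mu=I_\sharp\xi$ and $p_n=Ix_n$. Then $\|d(p_n,z_n)\|\to0$.

By properness, some isometry $h_n$ minimizes $\|d(h_np_n,z_n)\|$. Call the minimum $r_n$. Since $\|d(h_np_n,p_n)\|\to0$, a subsequence of $(h_n)$ converges to an isometry $h$ that fixes $S$ pointwise. Replacing $h_n$ by $h_nh^{-1}$, we may assume $h_n\to\mathrm{Id}$.

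Suppose that $r_n=O(g_n)$ fails. Along a subsequence, we then have $r_n>0$ and $g_n/r_n\to0$. Using minimizing geodesics, write
$$
y_n:=h_n^{-1}z_n=\exp(r_nu_n),\qquad u_n\in T_{p_n}M,\qquad\|u_n\|=1.
$$

**2. Distances to $S$ locate points.** There is $c>0$ such that
$$
c\,d(p,y)\le\int|d(p,q)-d(y,q)|\,\mathrm d\mu(q)\qquad\text{for all }p\in S,\ y\in M.\tag{7}
$$
For Lebesgue measure on Euclidean balls, compare (Scott, 2026, Lemma 3.4).

If $d(p,y)\ge4\operatorname{diam}S$, then (7) holds with $c=1/2$. So if no $c$ works, there are $\bar p_j\to p$ and $\bar y_j\to y$ for which the integral is $o(d(\bar p_j,\bar y_j))$. Then $d(p,q)=d(y,q)$ for all $q\in S$, and $q=p$ gives $y=p$. Write $\bar y_j=\exp(s_ja_j)$ with $s_j=d(\bar p_j,\bar y_j)$ and unit vectors $a_j$ at $\bar p_j$. We may assume $a_j\to a$. Fatou's lemma gives $\langle e(p,q),a\rangle=0$ for $\mu$-almost all $q$ with $(p,q)$ regular. By continuity, this holds for all such $q\in S$, contradicting (R1).

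**3. Compactness.** Apply (7) to $(p_n,y_n)$, and let $\mathbb E'$ denote expectation over the independent copy. The triangle inequality gives
$$
c\,d(p_n,y_n)\le\mathbb E'|d(p_n,p_n')-d(y_n,y_n')|+\mathbb E\,d(p_n,y_n).
$$
Thus $c|u_n|\le\varepsilon_n+1$ with $\|\varepsilon_n\|\le g_n/r_n\to0$. In particular, $|u_n|^2$ is uniformly integrable. A subsequence of $(u_n)$ converges in law to a vector $u$ with base point $p\sim\mu$, and we have $\|u\|=1$ and $|u|\le1/c$.

**4. Orthogonality to Killing fields.** Let $k$ be a Killing field with flow $\Phi_s$. The function $s\mapsto\mathbb E\,d^2(\Phi_sp_n,y_n)$ is minimal at $s=0$. By the first variation inequality and Fatou's lemma for the bounded difference quotients, its upper right derivative at $0$ is at most $-2r_n\mathbb E\langle k(p_n),u_n\rangle$. Applying this to $\pm k$ gives $\mathbb E\langle k(p_n),u_n\rangle=0$. Hence $\mathbb E\langle k(p),u\rangle=0$.

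**5. The limit is a Killing field.** Lemma A.1 with $f_t=D_t^2$ and $t_n=r_n$ yields
$$
\mathbb E\,\dot d(u,u')^2\le\liminf_n g_n^2/r_n^2=0.
$$
The support $\Theta$ of the law of $u$ is compact and projects onto $S$. By continuity, $\dot d(a,b)=0$ for all $a,b\in\Theta$ whose base points form a regular pair. By (R1), $\Theta$ contains only one vector over each point of $S$. Being a compact graph, it defines a continuous vector field, which is a flex. By (R2), $u=k(p)$ for a Killing field $k$. Step 4 now gives $\|u\|=0$, a contradiction. $\square$

If Proposition 4.3 were false, there would be $(x_n,z_n)$ with $\inf_J\|d(Jx_n,z_n)\|>ng_n$. The left side is at most $\operatorname{diam}Z$, so $g_n\to0$. This contradicts Lemma A.2. $\square$

### Proof of Theorem 4.4

**1. Part (i).** Put $g^2=g_1^2+g_2^2$. Proposition 4.3 gives $r_1+r_2\le Cg$. By (5),
$$
0\le\Delta(\lambda)\le2C\,\mathrm{EW}\,g-\lambda g^2\le C^2\mathrm{EW}^2/\lambda.
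$$
In particular, $g\le2C\,\mathrm{EW}/\lambda$, and (i) follows.

For the remaining parts, set
$$
T_t(a,b):=\frac{d^2(\exp ta,\exp tb)-d^2(p,q)}{t},\qquad T_0(a,b):=\lim_{t\downarrow0}T_t(a,b)=2\,d(p,q)\,\dot d(a,b).
$$
By (6), $T_t\ge T_s-\Lambda s$ on compact sets for $0<t\le s\le1$. Since $T_s$ is continuous for $s>0$, this implies
$$
\liminf_nT_{t_n}(a_n,b_n)\ge T_0(a,b)\qquad\text{if }t_n\downarrow0\text{ and }(a_n,b_n)\to(a,b).\tag{8}
$$

**2. Lower bound.** Let $\pi\in\mathcal O$. Since $K$ is invariant under isometries of $M$, (L) allows us to assume that both marginals are supported in the interior of $Z$. By truncation and dominated convergence, the supremum in (3) can be restricted to bounded $u_i$.

For such vectors and small $t=1/\lambda$, the points $z_i=\exp(tu_i)$ lie in $Z$ and define a 4-plan. Hence
$$
\lambda\Delta(\lambda)\ge-\mathbb E\,T_t(u_1,u_2)-\sum_i\mathbb E\,D_t(u_i,u_i')^2.
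$$
Dominated convergence gives
$$
\liminf_{\lambda\to\infty}\lambda\Delta(\lambda)\ge\sup_{\mathcal O}K.\tag{9}
$$

**3. Upper bound.** Let $t_n=1/\lambda_n\to0$. Take optimal 4-plans for which the laws of $(z_{1,n},z_{2,n})$ converge to a plan $\pi$. By Proposition 2.1, $\pi\in\mathcal O$. By Step 1, $g_{i,n}=O(t_n)$. Along a subsequence, Lemma A.2 gives embeddings $I_i$ and isometries $h_{i,n}\to\mathrm{Id}$ such that, along minimizing geodesics,
$$
z_{i,n}=\exp(t_nu_{i,n}),\qquad u_{i,n}\in T_{p_{i,n}}M,\qquad p_{i,n}=h_{i,n}I_ix_{i,n},\qquad\|u_{i,n}\|=O(1).
$$
Along a further subsequence, $(u_{1,n},u_{2,n})$ converges in law to a square-integrable pair $(u_1,u_2)$ whose base points have law $\pi$. Condition (L) gives $\|d(p_{1,n},p_{2,n})\|\ge\mathrm{EW}$, so
$$
\lambda_n\Delta(\lambda_n)\le-\mathbb E\,T_{t_n}(u_{1,n},u_{2,n})-\sum_i\mathbb E\,D_{t_n}(u_{i,n},u_{i,n}')^2.
$$

All points $p_{i,n}$ and $z_{i,n}$ lie in one compact set. Therefore $|T_{t_n}(u_{1,n},u_{2,n})|$ is bounded by a constant times $|u_{1,n}|+|u_{2,n}|$, and it is uniformly integrable. Skorokhod's representation, (8) and Fatou's lemma give
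$$
\liminf_n\mathbb E\,T_{t_n}(u_{1,n},u_{2,n})\ge\mathbb E\,T_0(u_1,u_2).
$$
For the distortion terms, apply the differential of $h_{i,n}^{-1}$ to $u_{i,n}$. This changes neither $D_{t_n}$ nor the limit law, and the base points now have the fixed law $I_{i,\sharp}\xi_i$. By Lemma A.1,
$$
\liminf_n\mathbb E\,D_{t_n}(u_{i,n},u_{i,n}')^2\ge\mathbb E\,\dot d(u_i,u_i')^2.
$$
Along the subsequence, we conclude that
$$
\limsup_n\lambda_n\Delta(\lambda_n)\le K(\pi).\tag{10}
$$

**4. Parts (ii) and (iii).** Every sequence of minimizers has a convergent subsequence. Thus (9) and (10) show that every limit plan maximizes $K$ and that $\lambda\Delta(\lambda)\to\kappa=\max_{\mathcal O}K$. Part (i) gives $\kappa\le C^2\mathrm{EW}^2$.

Finally, let $v_1,v_2$ be the initial velocities of a minimizing geodesic $[0,1]\to M$ from $p_1$ to $p_2$ and of its reversal. For $u_i=v_i/4$, the first term in (3) equals $\mathrm{EW}^2$, and each distortion term is at most $4\|u_i\|^2=\mathrm{EW}^2/4$. Hence $\kappa\ge\mathrm{EW}^2/2$. $\square$

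### Proof of Proposition 4.5

Almost surely, $-d(p_1,p_2)\,\dot d(u_1,u_2)=\langle v_1,u_1\rangle+\langle v_2,u_2\rangle$. So (3) splits into two separate problems, and we drop the index $i$.

Write $u=f(p)+\tilde u$ with $\mathbb E[\tilde u\mid p]=0$. Condition on $(p,p')$, and treat regular pairs and the diagonal separately. The cross terms vanish, which leaves
$$
2\,\mathbb E\langle v,u\rangle-\mathbb E\,\dot d(u,u')^2=\big(2\,\mathbb E\langle b,f(p)\rangle-Q(f)\big)+2\,\mathbb E\big[\langle v-b,\tilde u\rangle-\langle\tilde u,A(p)\tilde u\rangle\big].
$$
On the compact set of unit vectors $a$ over $\operatorname{supp}\mu$, the function $\int_{\text{regular}}\langle e(p,q),a\rangle^2\mathrm d\mu(q)$ is lower semicontinuous by Fatou's lemma and positive by (R1). Hence $A(p)^{-1}$ is uniformly bounded. The last term is maximized by $\tilde u=\frac12A(p)^{-1}(v-b)$, which has conditional mean zero. $\square$

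### Proof of Theorem 5.1

**Lemma A.3** (cf. Tu et al., 2016; Ge et al., 2017). *Let $x,z$ be bounded random vectors in $\mathbb R^m$. Put $\Sigma_x=\mathbb E\,xx^{\mathsf T}$ and $H=\|\langle x,x'\rangle-\langle z,z'\rangle\|$. There is an orthogonal matrix $O$ such that $\delta=O^{\mathsf T}z-x$ satisfies*
$$
\|\delta\|^4\le2mH^2,\qquad\mathbb E\langle\delta,\Sigma_x\delta\rangle\le2H^2.
$$

*Proof.* By polar decomposition, we may transform $z$ orthogonally so that $N=\mathbb E\,xz^{\mathsf T}$ is symmetric positive semidefinite. Put $\delta=z-x$ and $y=z+x$. Then
$$
\langle z,z'\rangle-\langle x,x'\rangle=\tfrac12\big(\langle\delta,y'\rangle+\langle y,\delta'\rangle\big),
$$
and $\mathbb E\,\delta y^{\mathsf T}=\Sigma_z-\Sigma_x$ is symmetric. Therefore
$$
2H^2=\operatorname{tr}(\Sigma_\delta\Sigma_y)+\operatorname{tr}\big((\Sigma_z-\Sigma_x)^2\big)\ge\operatorname{tr}(\Sigma_\delta\Sigma_y).
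$$
The matrix $\Sigma_y=\Sigma_x+\Sigma_z+2N$ dominates both $\Sigma_x$ and $\Sigma_\delta=\Sigma_x+\Sigma_z-2N$. It remains to note that $\operatorname{tr}(\Sigma_\delta^2)\ge(\operatorname{tr}\Sigma_\delta)^2/m$. $\square$

For compact $Z\subset\mathbb R^m$, we apply the lemma to a centered copy of $x_i$ and to $z_i-\mathbb Ez_i$. The Gram kernel of a centered vector is $-\frac12$ times the double centering of its squared distance kernel. Double centering is an orthogonal projection in $L^2$, so
$$
H\le\tfrac12\big\||x_i-x_i'|^2-|z_i-z_i'|^2\big\|\le(\operatorname{diam}Z)\,g_i.\tag{11}
$$

**Part (i).** For the ball, put $J_ix=O_ix+\mathbb Ez_i$. Dropping the translations does not increase the transport cost and gives embeddings into $Z$, so (5) applies. By (11), $H\le2g_i$.

For the sphere, apply the lemma without centering and put $J_i=O_i$. Here $H\le g_i$ because $\langle p,q\rangle=\cos d(p,q)$, and we have $d(p,q)\le\frac\pi2|p-q|$.

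In both cases, $r_i^4\le16mg_i^2$ and $s_ir_i^2\le8g_i^2$. Insert these bounds into (5) and use
$$
\max_{r\ge0}\Big(2\,\mathrm{EW}\,r-\frac{\lambda r^4}{16m}\Big)=3\,\mathrm{EW}^{4/3}\Big(\frac m\lambda\Big)^{1/3},\qquad\max_{r\ge0}\Big(2\,\mathrm{EW}\,r-\frac{\lambda s_ir^2}{8}\Big)=\frac{8\,\mathrm{EW}^2}{\lambda s_i}.
$$

**Part (ii) for $m\ge8$.** Let $k=\lfloor m/2\rfloor\ge4$. Let $\xi_1$ be uniform on the unit sphere of $\mathbb R^k\subset\mathbb R^m$, and let $\xi_2$ be uniform on the unit sphere of $\mathbb R^m$. Write $y\sim\xi_2$ as
$$
y=x\cos\psi+w\sin\psi,\qquad\psi\in[0,\pi/2],
$$
where $x$ and $w$ are independent and uniform on the unit spheres of $\mathbb R^k$ and its orthogonal complement.

All embeddings into $Z$ are restrictions of orthogonal maps, and $x$ is a nearest point to $y$ in $X_1$. Hence $\mathrm{EW}^2=\mathbb EF(\psi)$, where $F(s)=s^2$ for the sphere and $F(s)=2-2\cos s$ for the ball.

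For $0<t\le1$, take $x_1=x$, $z_1=x\cos t+w\sin t$ and $z_2=x_2=y$. We have $F''\le2$, $F'(\psi)\ge2\sin^2\psi$ and $\mathbb E\sin^2\psi=(m-k)/m\ge\frac12$. Thus
$$
\ell^2=\mathbb EF(\psi-t)\le\mathrm{EW}^2-t+t^2.
$$

Put $a=\langle x,x'\rangle$ and $b=\langle w,w'\rangle$, so that $\langle z_1,z_1'\rangle-a=(b-a)\sin^2t$. Concavity of the sine gives $|\cos\alpha-\cos\beta|\ge\frac12|\alpha-\beta|\sin\alpha$ for $\alpha,\beta\in[0,\pi]$. Both metrics are 1-Lipschitz functions of the angle. The variable $1-a^2$ has the law $\mathrm{Beta}(\frac{k-1}2,\frac12)$, and $b$ is independent of $a$ with mean zero and variance $1/(m-k)$. Therefore
$$
g_1^2\le4t^4\,\mathbb E\frac{(b-a)^2}{1-a^2}=4t^4\Big(\frac{k-2}{(m-k)(k-3)}+\frac1{k-3}\Big)\le\frac{24t^4}{k}\le\frac{64t^4}{m}.
$$
For $t=\frac18\min\{1,(m/\lambda)^{1/3}\}$, we obtain $\Delta(\lambda)\ge t-t^2-64\lambda t^4/m\ge\frac34t$.

**Part (ii) for $m\le7$.** In the ball, let $\xi_1$ be uniform on $\{0,\pm e_1/2\}$, and let $\xi_2$ be uniform on the vertices of a centered equilateral triangle. In the sphere, let $\xi_1$ be uniform on three points of an open half of a great circle, and let $\xi_2$ be uniform on $\{e_1,e_2,e_3\}$.

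Choose optimal embeddings, centered in the case of the ball, and an optimal plan given by a bijection. The second image does not lie in the linear span of the first. So for some matched pair $(p,q)$, there is a unit vector $w$ orthogonal to that span with $\langle w,q\rangle>0$.

Move $p$ by a distance $t$ along the geodesic in direction $w$. The squared transport cost decreases to first order in $t$, while the distances from $p$ to the other two points change by $O(t^2)$. Hence $\Delta(\lambda)\ge c_1t-c_2\lambda t^4$ for $0\le t\le t_0$, with positive constants independent of $\lambda$. Take $t=\min\{t_0,(c_1/(2c_2\lambda))^{1/3}\}$. Since only finitely many spaces are involved, the claim follows. $\square$

### Proof of Theorem 5.2

Put $t=\lambda^{-1/3}$. For a subspace $V$, points $p,p'$ with $p-p'\in V$, and vectors $u,u'\in V$ and $w,w'\in V^\perp$, let
$$
\sigma^t:=\frac{|p-p'+t^2(u-u')+t(w-w')|-|p-p'|}{t^2}.
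$$
As $t\downarrow0$, this tends to the expression $\sigma$ in (4). For $p\ne p'$, the convergence is uniform for bounded vectors, and orthogonality gives
$$
|\sigma^t|\le|u-u'|+\frac{|w-w'|^2}{2|p-p'|}.\tag{12}
$$
For $p=p'$, the quantity $(\sigma^t)^2=|u-u'|^2+t^{-2}|w-w'|^2$ increases to $\sigma^2$. So Lemma A.1 applies to $(\sigma^t)^2$, viewed as a function of the tangent vectors $u+w$ and $u'+w'$.

**1. Lower bound.** Let $\pi\in\mathcal O$. By (L), we may assume that its marginals are supported in the interior of $Z$. Take $u_i,w_i$ in (4) with $\mathbb E\sigma_i^2<\infty$. Then $w_i=w_i'$ almost surely on $\{p_i=p_i'\}$. On the complement, the right side of (12) is at most $|\sigma_i|+2|u_i-u_i'|$, which is square-integrable.

Let $u_i^t,w_i^t$ be the projections of $u_i,w_i$ onto the centered ball of radius $t^{-1/2}$. For small $t$, the points $z_i=p_i+t^2u_i^t+tw_i^t$ lie in $Z$. The resulting 4-plan gives
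$$
\frac{\Delta(\lambda)}t\ge2\,\mathbb E\langle p_2-p_1,w_1^t-w_2^t\rangle-\sum_i\mathbb E(\sigma_i^t)^2-O(t),
$$
where $\sigma_i^t$ is evaluated at the projected vectors. The projection is 1-Lipschitz, so $|\sigma_i^t|\le|\sigma_i|+2|u_i-u_i'|$ almost surely. Dominated convergence yields
$$
\liminf_{\lambda\to\infty}\lambda^{1/3}\Delta(\lambda)\ge\sup_{\mathcal O}B.
$$

**2. Upper bound.** Identify $X_i$ with a centered copy in $\mathbb R^m$, and let $U_i$ be its span. For an optimal 4-plan, Lemma A.3 and (11) give embeddings $J_ix=O_ix+\mathbb Ez_i$ with $r_i=O(g_i^{1/2})$. Then (5) implies $g_i=O(t^2)$.

The matrix $\Sigma_{x_i}$ is positive definite on $U_i$ and vanishes on $U_i^\perp$. The two bounds of Lemma A.3 therefore give
$$
z_i=J_ix_i+O_i(t^2u_i+tw_i),\qquad u_i\in U_i,\quad w_i\in U_i^\perp,\quad\|u_i\|+\|w_i\|=O(1).
$$
Expanding $\ell^2$ and using $\|J_1x_1-J_2x_2\|\ge\mathrm{EW}$, we obtain
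$$
\frac{\Delta(\lambda)}t\le2\,\mathbb E\langle J_2x_2-J_1x_1,\,O_1w_1-O_2w_2\rangle-\sum_i\mathbb E(\sigma_i^t)^2+O(t),
$$
where $\sigma_i^t$ is evaluated at $(x_i,u_i,w_i)$ and an independent copy. In particular, $\Delta(\lambda)=O(t)$.

Now let minimizers converge to $\pi\in\mathcal O$ along $\lambda_n\to\infty$. Along a subsequence, the maps $J_i$ and the joint laws of $(x_i,u_i,w_i)_{i=1,2}$ converge. In the limit, $(J_1x_1,J_2x_2)\sim\pi$, and the vectors $O_iu_i$ and $O_iw_i$ are admissible in (4). The linear term converges by uniform integrability. Since $x_i$ has the fixed law $\xi_i$, Lemma A.1 applies to the distortion terms. Hence
$$
\limsup_n\lambda_n^{1/3}\Delta(\lambda_n)\le B(\pi).
$$
As in Step 4 of the proof of Theorem 4.4, this gives the expansion and the selection principle.

**3. Positivity.** Set $u_1=u_2=w_2=0$. Replacing $w_1$ by $sw_1$ multiplies the linear term in (4) by $s$ and the distortion term by $s^4$. It thus suffices to find $w_1\in V_1^\perp$ with $\mathbb E\sigma_1^2<\infty$ and $\mathbb E\langle p_2-p_1,w_1\rangle>0$.

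In case (a), Lipschitz maps are dense in $L^2$, so some Lipschitz $f\colon\mathbb R^m\to V_1^\perp$ satisfies $\mathbb E\langle p_2-p_1,f(p_1)\rangle>0$. For $w_1=f(p_1)$, the variable $\sigma_1$ is bounded.

In case (b), let $w_1$ be the projection of $p_2-p_1$ onto $V_1^\perp$. It is bounded, so $\mathbb E\sigma_1^2<\infty$. It does not vanish almost surely, since otherwise $V_2\subset V_1$. $\square$
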